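# A short convergence proof for two relaxed inertial subgradient extragradient implicit rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, consider a strongly monotone hierarchical variational inequality (HVI) with three constraints: a system of generalized equilibrium problems (SGEP), a Lipschitzian pseudomonotone variational inequality problem (VIP), and the common fixed-point problem (CFPP) of countably many nonexpansive mappings and one asymptotically nonexpansive mapping $S$. Ceng et al. (2024) introduced two inertial rules for this problem. Under standing conditions on the operators and parameters, they proved that the iterates converge strongly to the solution if and only if $S^nx_n-S^{n+1}x_n\to0$ and $\sup_n\|x_n-x_{n-1}\|<\infty$. We give a short proof based on one energy inequality. It shows that, under the same standing conditions, every sequence generated by either rule converges to the solution, so both requirements hold automatically.

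## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\operatorname{Fix}(T)$ is the set of fixed points of a mapping $T$. A mapping $S:H\to H$ is *asymptotically nonexpansive* with sequence $\{\theta_n\}$ if $0\le\theta_n\to0$ and
$$\|S^nu-S^nv\|\le(1+\theta_n)\|u-v\|,\qquad u,v\in H,\ n\ge1.$$
Nonexpansive mappings correspond to $\theta_n\equiv0$. Equilibrium problems are posed for bifunctions $\Theta:C\times C\to\mathbb R$ such that, for all $u,v,w\in C$:

- (H1) $\Theta(v,v)=0$;
- (H2) $\Theta(v,w)+\Theta(w,v)\le0$;
- (H3) $\limsup_{\lambda\downarrow0}\Theta((1-\lambda)v+\lambda u,w)\le\Theta(v,w)$;
- (H4) $\Theta(v,\cdot)$ is convex and lower semicontinuous.

The following classical lemma is needed to define the algorithms. Apart from textbook facts, it is the only result that we use without proof.

**Lemma 1.1.** ([3, 9]) *Let $\Theta$ satisfy (H1)–(H4) and let $r>0$. For each $u\in H$ there is exactly one $v=T_r^\Theta u\in C$ with $\Theta(v,w)+\frac1r\langle w-v,v-u\rangle\ge0$ for all $w\in C$. The mapping $T_r^\Theta$ is nonexpansive.*

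The VIP for $A:H\to H$ asks for $x\in C$ with $\langle Ax,v-x\rangle\ge0$ for all $v\in C$. We write $\operatorname{VI}(C,A)$ for the set of such points. Two standard methods for it are the extragradient method of Korpelevich [12] and its subgradient version, due to Censor, Gibali and Reich [8].

The SGEP couples two equilibrium problems, with bifunctions $\Theta_1,\Theta_2$, through two mappings $B_1,B_2$. In 2010, Ceng and Yao [7] reduced it to the fixed-point problem for
$$G:=T^{\Theta_1}_{\mu_1}(I-\mu_1B_1)\,T^{\Theta_2}_{\mu_2}(I-\mu_2B_2), \tag{1}$$
and it enters the theorems below in this form.

Several convergence theorems that combine such problems with an asymptotically nonexpansive $S$ place a condition on the iterates themselves. In 2018, Cai, Shehu and Iyiola [4] assumed $\sum_n\|S^{n+1}y_n-S^ny_n\|<\infty$ for an auxiliary sequence $\{y_n\}$ of their viscosity implicit rule. Ceng and Shang [6] assumed $S^nz_n-S^{n+1}z_n\to0$ for an auxiliary sequence $\{z_n\}$ of their inertial method. In 2024, Ceng et al. [5] proposed the rules recalled below as Algorithms 3.1 and 3.7. Their main result [5, Theorem 3.5] and its companion [5, Theorem 3.8] state that, under the conditions described in Section 3,
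$$x_n\to x^*\iff S^nx_n-S^{n+1}x_n\to0\ \text{ and }\ \sup_{n\ge1}\|x_n-x_{n-1}\|<\infty, \tag{2}$$
where $x^*$ solves the HVI.

The proof in [5] is the only earlier proof of (2) that we know. It begins with a separate boundedness estimate. It then uses Maingé's lemma [13] and runs the residual analysis twice, according to whether $\|x_n-x^*\|$ is eventually nonincreasing. It also needs the limit of the $W$-mappings and a chain of estimates for the factors of $G$.

Shorter treatments exist for related schemes. Saejung and Yotkaew [14] packaged the two cases in a lemma on real sequences. Aoyama and Kohsaka [2] proved an abstract viscosity theorem for sequences of quasinonexpansive mappings. Recently, Sulaver [17] treated an implicit viscosity scheme without the limit $W$-mapping, while keeping the separate boundedness estimate and the two cases. The theorems of [2, 17] do not apply directly here, because the present rules are inertial and $S^n$ need not be quasinonexpansive.

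Our proof measures all residuals by one number, the diameter $d_n$ of the set of points visited in iteration $n$. We prove one inequality for $\|x_n-x^*\|^2+2c\,d_{n-1}^2$, with a suitable $c>0$, and read both boundedness and convergence from it. The two cases and the limit $W$-mapping disappear, and only the nonexpansivity of $G$ is used. Since the inequality controls $d_{n-1}$ and $d_n$ together, neither condition on the right of (2) has to be assumed.

Several ingredients are known, and we reprove them where they occur:

- Adding the last increment to the energy is a familiar device for inertial methods [1].
- The recursion in Lemma 2.2 appears in [17, Theorem 3.1].
- The step-size bound and estimate (13) are in [5], estimate (14) goes back to [8], and the contraction property of $I-\mu F$ is in [20].
- Lemma 3.4 uses two consecutive powers of $S$ as in Schu [15], and a shortened form of the perturbation argument of Vuong [18], which [5] also uses.
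- The last step of Theorem 3.5 is the usual proof of Xu's lemma [19].

Section 2 contains three elementary lemmas, Section 3 proves the convergence theorems, and Section 4 gives an example.

## 2. Preliminaries

A mapping $T:H\to H$ is called

- (a) *pseudomonotone* if $\langle Tu,v-u\rangle\ge0$ implies $\langle Tv,v-u\rangle\ge0$;
- (b) *$\eta$-strongly monotone* if $\langle Tu-Tv,u-v\rangle\ge\eta\|u-v\|^2$;
- (c) *$\alpha$-inverse-strongly monotone* if $\langle Tu-Tv,u-v\rangle\ge\alpha\|Tu-Tv\|^2$.

Here $u,v$ range over $H$ and $\eta,\alpha>0$. The projection onto a nonempty closed convex set $K$ is characterized by $P_Ku\in K$ and
$$\langle u-P_Ku,\,v-P_Ku\rangle\le0,\qquad v\in K. \tag{3}$$
For $u,v,p\in H$ and $\lambda\in[0,1]$ we have the identities
$$\|\lambda u+(1-\lambda)v-p\|^2=\lambda\|u-p\|^2+(1-\lambda)\|v-p\|^2-\lambda(1-\lambda)\|u-v\|^2, \tag{4}$$
$$\|v-p\|^2=\|u-p\|^2-\|u-v\|^2+2\langle v-u,v-p\rangle. \tag{5}$$

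**Definition 2.1.** ([16]) Given nonexpansive mappings $S_k:H\to H$ and numbers $\xi_k\in(0,1)$, $k\ge1$, put
$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kS_kU_{n,k+1}+(1-\xi_k)I\quad(k=n,\dots,1).$$
The *$W$-mapping* is $W_n:=U_{n,1}$. It is nonexpansive, being built from nonexpansive mappings by compositions and convex combinations.

**Lemma 2.2.** (cf. [17]) *Let $p\in\bigcap_{k\ge1}\operatorname{Fix}(S_k)$.*

*(i) $\|W_nu-p\|^2\le\|u-p\|^2-(1-\xi_1)\|u-W_nu\|^2$ for all $u\in H$.*

*(ii) If $\{u_n\}$ is bounded and $u_n-W_nu_n\to0$ along an infinite set of indices, then $u_n-S_ku_n\to0$ along that set, for every $k$.*

*Proof.* Put $\Delta_k=\|u-p\|^2-\|U_{n,k}u-p\|^2$. Since $u-U_{n,k}u=\xi_k(u-S_kU_{n,k+1}u)$, identity (4) gives
$$\Delta_k\ge\xi_k\Delta_{k+1}+(1-\xi_k)\|u-U_{n,k}u\|^2,\qquad 1\le k\le n. \tag{6}$$
As $\Delta_{n+1}=0$, all $\Delta_k$ are nonnegative, and $k=1$ gives (i).

For (ii), take $u=u_n$. Then $\Delta_1\to0$, so (6) shows inductively that $\Delta_k\to0$ and $u_n-U_{n,k}u_n\to0$ for each $k$. Hence
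$$\|u_n-S_ku_n\|\le\xi_k^{-1}\|u_n-U_{n,k}u_n\|+\|U_{n,k+1}u_n-u_n\|\to0.\qquad\square$$

**Lemma 2.3.** (cf. [10, 11]) *Let $T:H\to H$ be asymptotically nonexpansive. Then $\operatorname{Fix}(T)$ is closed and convex. If $u_n\rightharpoonup z$ and $u_n-Tu_n\to0$, then $Tz=z$.*

*Proof.* Since $T$ is Lipschitzian, $\operatorname{Fix}(T)$ is closed, and $T^mz\to z$ implies $Tz=z$. If $z=\lambda u+(1-\lambda)v$ with $u,v\in\operatorname{Fix}(T)$ and $\lambda\in[0,1]$, then (4) with $p=T^mz$ gives
$$\|z-T^mz\|^2\le\big((1+\theta_m)^2-1\big)\lambda(1-\lambda)\|u-v\|^2\to0.$$
This proves convexity. In the last assertion, $u_n-T^mu_n\to0$ for each $m$, again because $T$ is Lipschitzian. With $b=\limsup_n\|u_n-z\|^2$, weak convergence gives
$$b+\|z-T^mz\|^2=\limsup_n\|u_n-T^mz\|^2=\limsup_n\|T^mu_n-T^mz\|^2\le(1+\theta_m)^2b.$$
Hence $T^mz\to z$. $\square$

**Lemma 2.4.** (Minty's lemma) *If $A$ is continuous and pseudomonotone, then*
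$$\operatorname{VI}(C,A)=\{z\in C:\langle Av,v-z\rangle\ge0\text{ for all }v\in C\}.$$
*In particular, this set is closed and convex.*

*Proof.* Pseudomonotonicity gives "$\subset$". For "$\supset$", replace $v$ by $z+\lambda(v-z)$, divide by $\lambda$, and let $\lambda\downarrow0$. $\square$

## 3. Main results

The following conditions are in force throughout this section.

- **(r1)** $S_k:H\to H$ is nonexpansive for each $k\ge1$, and $S:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$.
- **(r2)** $W_n$ is given by Definition 2.1, with $\xi_k\in(0,1)$.
- **(r3)** $A:H\to H$ is pseudomonotone and $L$-Lipschitzian, and $\|Au\|\le\liminf_n\|Au_n\|$ whenever $C\ni u_n\rightharpoonup u$.
- **(r4)** $\Theta_1,\Theta_2$ satisfy (H1)–(H4). The mappings $B_1,B_2:H\to H$ are inverse-strongly monotone with constants $\alpha,\beta$, and $G$ is given by (1) with $\mu_1\in(0,2\alpha)$ and $\mu_2\in(0,2\beta)$.
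- **(r5)** $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $0<\mu<2\eta/\kappa^2$, and $f:H\to H$ is $\delta$-Lipschitzian with $0\le\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- **(r6)** $\Omega:=\operatorname{Fix}(S)\cap\bigcap_{k\ge1}\operatorname{Fix}(S_k)\cap\operatorname{Fix}(G)\cap\operatorname{VI}(C,A)\ne\emptyset$.
- **(r7)** The parameters $\varepsilon_n\in[0,1]$, $\sigma_n\in(0,1]$ and $\alpha_n,\beta_n\in(0,1)$ satisfy
  - (i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
  - (ii) $\varepsilon_n^2/\alpha_n\to0$ and $\theta_n/\alpha_n\to0$;
  - (iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
  - (iv) $\limsup_n\sigma_n<1$.

These are the conditions of [5] with three relaxations. That paper also requires $\sup_k\xi_k<1$ and $\alpha_n+\beta_n<1$, and it assumes $\sup_n\varepsilon_n/\alpha_n<\infty$, which implies $\varepsilon_n^2/\alpha_n\to0$.

Put $D:=\mu F-f$ and $\rho:=\tau-\delta\in(0,1]$. The HVI is to find $x^*\in\Omega$ with
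$$\langle Dx^*,p-x^*\rangle\ge0,\qquad p\in\Omega. \tag{7}$$

**Algorithm 3.1.** ([5]) Fix $\gamma>0$, $\nu,\ell\in(0,1)$ and $x_0,x_1\in H$. For $n=1,2,\dots$, proceed as follows.

*Step 1.* Put $p_n=W_nx_n+\varepsilon_n(W_nx_n-W_nx_{n-1})$, and solve $q_n=\sigma_np_n+(1-\sigma_n)Gq_n$.

*Step 2.* Put $y_n=P_C(q_n-\zeta_nAq_n)$, where $\zeta_n$ is the largest number in $\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which
$$\zeta_n\|Aq_n-Ay_n\|\le\nu\|q_n-y_n\|. \tag{8}$$

*Step 3.* With $C_n=\{v\in H:\langle q_n-\zeta_nAq_n-y_n,\,y_n-v\rangle\ge0\}$, put $z_n=P_{C_n}(q_n-\zeta_nAy_n)$ and $t_n=\nu x_n+(1-\nu)z_n$.

*Step 4.* Put $s_n=S^nt_n$, $w_n=\beta_nx_n+(1-\beta_n)s_n$, and
$$x_{n+1}=w_n+\alpha_n\big(f(x_n)-\mu Fs_n\big). \tag{9}$$

**Lemma 3.2.** *The mapping $G$ is nonexpansive, the algorithm is well defined, and $\zeta_n\ge\min\{\gamma,\nu\ell/L\}$. The mapping $D$ is $\rho$-strongly monotone and $2$-Lipschitzian, and (7) has exactly one solution $x^*$.*

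*Proof.* Expanding the square gives
$$\|(I-\mu_1B_1)u-(I-\mu_1B_1)v\|^2\le\|u-v\|^2-\mu_1(2\alpha-\mu_1)\|B_1u-B_1v\|^2,$$
and similarly for $B_2$. So $G$ is nonexpansive by Lemma 1.1, and $q_n$ is the fixed point of a $(1-\sigma_n)$-contraction. Every trial step not exceeding $\nu/L$ satisfies (8), so $\zeta_n$ exists and obeys the stated bound. Also, $C\subset C_n$ by (3).

Expanding the square likewise shows that $I-\mu F$ is $(1-\tau)$-Lipschitzian. Thus $I-D$ is a $(1-\rho)$-contraction, which gives both properties of $D$. The set $\Omega$ is closed and convex by Lemmas 2.3 and 2.4. By (3), the solutions of (7) are the fixed points of the contraction $P_\Omega(I-D)$. $\square$

We now define
$$X_n:=\{x_n,\,W_nx_n,\,p_n,\,q_n,\,y_n,\,z_n,\,t_n,\,s_n,\,x_{n+1}\},\qquad d_n:=\operatorname{diam}X_n,$$
$$r_n:=\|x_n-x^*\|,\qquad g_n:=\langle Dx^*,x^*-x_{n+1}\rangle.$$

**Lemma 3.3.** *There is $c>0$ such that $V_n:=r_n^2+2c\,d_{n-1}^2$ satisfies, for all large $n$,*
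$$V_{n+1}\le(1-\rho\alpha_n)V_n+2\alpha_ng_n-c\,(d_{n-1}^2+d_n^2). \tag{10}$$

*Proof.* Write $\phi(u)=\|u-x^*\|^2$. Choose $a>0$ with $a\le1-\xi_1$, $a\le1-\nu$ and $a\le\beta_n\le1-a$ for all $n$, and put $c=a^3/32$. Let
$$R_n:=\alpha_nr_n^2+d_{n-1}^2+d_n^2.$$
The symbol $o(R_n)$ denotes $R_n$ times a nonnegative null sequence; no boundedness of $R_n$ is presupposed. For $m\in\{n-1,n\}$ we have $2\sqrt{\alpha_n}\,r_nd_m\le R_n$. Hence, by (r7), each of
$$\varepsilon_nr_nd_m,\qquad\alpha_nr_nd_m,\qquad\varepsilon_n^2d_m^2,\qquad\alpha_nd_m^2,\qquad\theta_nr_n^2$$
is $o(R_n)$. We follow $\phi$ through one iteration.

**Step 1: from $x_n$ to $z_n$.** Lemma 2.2(i) gives
$$\phi(W_nx_n)\le r_n^2-a\|x_n-W_nx_n\|^2. \tag{11}$$
Since $\|W_nx_n-x^*\|\le r_n$ and $\|p_n-W_nx_n\|\le\varepsilon_nd_{n-1}$,
$$\phi(p_n)\le\phi(W_nx_n)-\|W_nx_n-p_n\|^2+2\varepsilon_nr_nd_{n-1}+2\varepsilon_n^2d_{n-1}^2. \tag{12}$$
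As $G$ is nonexpansive and fixes $x^*$, we have $\sigma_n\langle q_n-p_n,q_n-x^*\rangle=(1-\sigma_n)\langle Gq_n-q_n,q_n-x^*\rangle\le0$. So (5) gives
$$\phi(q_n)\le\phi(p_n)-\|p_n-q_n\|^2. \tag{13}$$
Next,
$$
\begin{aligned}
\langle z_n-q_n,z_n-x^*\rangle&\le\zeta_n\langle Ay_n,x^*-z_n\rangle&&\text{by (3) and }x^*\in C_n,\\
&\le\zeta_n\langle Ay_n,y_n-z_n\rangle&&\text{by Lemma 2.4,}\\
&\le\langle q_n-y_n,y_n-z_n\rangle+\nu\|q_n-y_n\|\,\|y_n-z_n\|&&\text{by }z_n\in C_n\text{ and (8).}
\end{aligned}
$$
Inserting this in (5) and expanding $\|(q_n-y_n)+(y_n-z_n)\|^2$, we get
$$\phi(z_n)\le\phi(q_n)-(1-\nu)\big(\|q_n-y_n\|^2+\|y_n-z_n\|^2\big). \tag{14}$$
Let $E_n$ be the sum of the squared lengths of the six edges of the path $x_n,W_nx_n,p_n,q_n,y_n,z_n,t_n$. Adding (11)–(14) gives
$$\phi(z_n)-\|z_n-t_n\|^2\le r_n^2-aE_n+o(R_n). \tag{15}$$

**Step 2: from $z_n$ to $w_n$.** By (4) and $\|z_n-t_n\|^2\le\nu\|x_n-z_n\|^2$,
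$$\phi(s_n)\le(1+\theta_n)^2\phi(t_n)\le(1+\theta_n)^2\Big[\nu r_n^2+(1-\nu)\big(\phi(z_n)-\|z_n-t_n\|^2\big)\Big].$$
The factor $(1+\theta_n)^2$ is at least $1$ and equals $1+O(\theta_n)$, so (15) yields
$$\phi(s_n)\le r_n^2-a^2E_n+o(R_n). \tag{16}$$
Since $w_n\in[x_n,s_n]$, the six edges and the segments $[x_n,s_n]$ and $[w_n,x_{n+1}]$ connect all points of $X_n$. Thus $d_n$ is at most the sum of these eight lengths, and
$$d_n^2\le8\big(E_n+\|x_n-s_n\|^2+\|w_n-x_{n+1}\|^2\big).$$
By (4) and (16), $\phi(w_n)\le r_n^2-a^3E_n-a^2\|x_n-s_n\|^2+o(R_n)$. Therefore
$$\phi(w_n)-\|w_n-x_{n+1}\|^2\le r_n^2-4c\,d_n^2+o(R_n). \tag{17}$$

**Step 3: from $w_n$ to $x_{n+1}$.** Write $f(x_n)-\mu Fs_n=-Dx^*-(Dx_n-Dx^*)+\mu(Fx_n-Fs_n)$ and $x_{n+1}-x^*=(x_n-x^*)+(x_{n+1}-x_n)$. The properties of $D$ in Lemma 3.2 give
$$\langle f(x_n)-\mu Fs_n,\,x_{n+1}-x^*\rangle\le g_n-\rho r_n^2+2r_nd_n+\mu\kappa\,d_n(r_n+d_n).$$
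Hence (5), (9) and (17) yield
$$r_{n+1}^2\le(1-2\rho\alpha_n)r_n^2+2\alpha_ng_n-4c\,d_n^2+o(R_n).$$
Adding $2c\,d_n^2$ to both sides and using $\alpha_nd_{n-1}^2=o(R_n)$, we obtain
$$V_{n+1}\le(1-\rho\alpha_n)V_n+2\alpha_ng_n-\rho\alpha_nr_n^2-2c\,(d_{n-1}^2+d_n^2)+o(R_n).$$
For large $n$ the last term is at most $\min\{\rho,c\}R_n$, and (10) follows. $\square$

**Lemma 3.4.** *If $d_{n-1}+d_n\to0$ and $x_n\rightharpoonup z$ along an infinite set $J$ of indices, then $z\in\Omega$.*

*Proof.* All limits are taken along $J$. We have $q_n\rightharpoonup z$ and $y_n\rightharpoonup z$, so $z\in C$.

Lemma 2.2(ii) gives $x_n-S_kx_n\to0$ for every $k$. The equation for $q_n$ gives $(1-\sigma_n)\|q_n-Gq_n\|\le d_n$, so $q_n-Gq_n\to0$. For both $m=n-1$ and $m=n$, the point $x_n$ belongs to $X_m$, whence
$$\|x_n-S^mx_n\|\le\|x_n-s_m\|+(1+\theta_m)\|t_m-x_n\|\le(2+\theta_m)d_m.$$
It follows that
$$\|x_n-Sx_n\|\le\|x_n-S^nx_n\|+(1+\theta_1)\|S^{n-1}x_n-x_n\|\to0.$$
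By Lemma 2.3, $z$ is fixed by every $S_k$, by $G$ and by $S$.

It remains to show that $z\in\operatorname{VI}(C,A)$. This is clear if $Az=0$. Otherwise $\liminf\|Ay_n\|>0$ by (r3). Fix $v\in C$. By (3), $\zeta_n\langle Aq_n,y_n-v\rangle\le\langle q_n-y_n,y_n-v\rangle$, and so
$$\langle Ay_n,y_n-v\rangle\le\lambda_n:=(L+\zeta_n^{-1})\,d_n\|y_n-v\|\to0.$$
The points $v_n=v+\lambda_nAy_n/\|Ay_n\|^2$, defined for large $n$, therefore satisfy $v_n\to v$ and $\langle Ay_n,v_n-y_n\rangle\ge0$. Pseudomonotonicity gives $\langle Av_n,v_n-y_n\rangle\ge0$, and in the limit $\langle Av,v-z\rangle\ge0$. Now apply Lemma 2.4. $\square$

**Theorem 3.5.** *Under (r1)–(r7), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique solution $x^*$ of the HVI (7). Moreover, $S^nx_n-S^{n+1}x_n\to0$ and $\sup_n\|x_n-x_{n-1}\|<\infty$. In particular, the equivalence (2) holds.*

*Proof.* **Step 1.** We show that $\{x_n\}$ is bounded. If $n$ is large and $V_{n+1}>V_n$, then (10) gives
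$$\rho V_{n+1}\le2g_n\le2\|Dx^*\|\sqrt{V_{n+1}}.$$
Hence $V_{n+1}\le\max\{V_n,\,4\|Dx^*\|^2/\rho^2\}$ for all large $n$. So $\{V_n\}$, $\{x_n\}$ and $\{g_n\}$ are bounded.

**Step 2.** We show that, for each $\omega>0$ and all large $n$,
$$2\alpha_ng_n-c\,(d_{n-1}^2+d_n^2)\le\rho\alpha_n\omega. \tag{18}$$
Suppose that (18) fails on an infinite set $J$. Along $J$ we then have
$$2g_n>\rho\omega\qquad\text{and}\qquad c\,(d_{n-1}^2+d_n^2)<2\alpha_ng_n\to0.$$
Shrink $J$ so that $x_n\rightharpoonup z$ along it. Then $x_{n+1}\rightharpoonup z$ as well, and $z\in\Omega$ by Lemma 3.4. By (7), $g_n\to\langle Dx^*,x^*-z\rangle\le0$ along $J$, a contradiction.

**Step 3.** We show that $x_n\to x^*$. By (10) and (18), $V_{n+1}-\omega\le(1-\rho\alpha_n)(V_n-\omega)$ from some index $N$ on. Since $\sum_n\alpha_n=\infty$,
$$V_{n+1}-\omega\le(V_N-\omega)\prod_{j=N}^n(1-\rho\alpha_j)\to0.$$
As $\omega>0$ is arbitrary, $V_n\to0$, and so $x_n\to x^*$.

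Finally, a convergent sequence has bounded increments, and $\|S^nx_n-S^{n+1}x_n\|\le(2+\theta_n+\theta_{n+1})r_n\to0$. Thus both sides of (2) are true. $\square$

The argument also covers the other two convergence results in [5, Section 3].

**Corollary 3.6.** *Assume (r1)–(r7) with $S$ nonexpansive, and take $s_n=St_n$ in Step 4 of Algorithm 3.1. Then $x_n\to x^*$.*

*Proof.* Lemma 3.3 holds with $\theta_n=0$. In Lemma 3.4, $Sz=z$ now follows from $t_n\rightharpoonup z$, $\|t_n-St_n\|\le d_n$ and Lemma 2.3. The rest is unchanged. $\square$

**Algorithm 3.7.** ([5]) Proceed as in Algorithm 3.1, but in Step 3 take $t_n$ to be a solution of
$$t_n=\nu z_n+(1-\nu)S^nt_n.$$

This equation has a unique solution whenever $(1-\nu)(1+\theta_n)<1$, and hence for all large $n$. As in [5], speaking of a generated sequence presupposes a solution at the finitely many other indices.

**Theorem 3.8.** *Under (r1)–(r7), all conclusions of Theorem 3.5 hold for every sequence generated by Algorithm 3.7.*

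*Proof.* The formula for $t_n$ was used only to pass from (15) to (16). We now have
$$\nu\langle t_n-z_n,t_n-x^*\rangle=(1-\nu)\langle S^nt_n-t_n,t_n-x^*\rangle\le\theta_n\phi(t_n).$$
By (5), $(1-2\theta_n/\nu)\phi(t_n)\le\phi(z_n)-\|z_n-t_n\|^2$. Thus, for large $n$,
$$\phi(s_n)\le\frac{(1+\theta_n)^2}{1-2\theta_n/\nu}\big(\phi(z_n)-\|z_n-t_n\|^2\big).$$
The fraction is at least $1$ and equals $1+O(\theta_n)$, so (15) again implies (16). $\square$

## 4. An example

Let $H=\mathbb R^3$, $C=[-1,1]^3$, $\Theta_1=\Theta_2=0$, $F=I$, $f\equiv(2,0,0)$ and $\mu=\mu_1=\mu_2=1$. For $u=(u_1,u_2,u_3)$, put
$$Su=(u_1,2u_3,0),\qquad Au=(0,u_3,-u_2),\qquad B_1u=B_2u=(0,u_2,u_3),$$
and let $S_k$ be the rotation by the angle $1/k$ about the first axis. The mapping $S$ is not nonexpansive, but it is asymptotically nonexpansive with $\theta_1=1$ and $\theta_n=0$ for $n\ge2$. Here $\Omega=\operatorname{Fix}(G)=[-1,1]\times\{(0,0)\}$ and $x^*=(1,0,0)$.

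Choose $\nu=2/3$, $\xi_k=\sigma_n=\beta_n=1/2$, $\alpha_n=1/(n+2)$ and $\varepsilon_n=(n+2)^{-2/3}$. Conditions (r1)–(r7) hold, and both algorithms are well defined for every $n$. By Theorems 3.5 and 3.8, both converge to $x^*$ from any starting points. Since $\varepsilon_n/\alpha_n\to\infty$, this choice of inertia lies outside the hypotheses of [5].
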